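# Decentralized convex optimization over noisy, finite-rate links: In high dimension every norm costs Θ(d/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nodes of a network wish to minimize the average of their private convex functions, which are 1-Lipschitz on the unit ball of an arbitrary norm on $\mathbb R^d$. Their links have finite rate and additive noise of variance $\sigma^2$. We determine what this costs on a fixed network when the nodes share randomness and local computation is free. In every norm, $O(d/\epsilon)$ binary symbols and transmit energy $O(\sigma^2d/\epsilon)$ suffice to find an $\epsilon$-minimizer with probability $3/4$. There is no logarithmic factor, and the constants depend only on the number of nodes. Conversely, in every norm both amounts are necessary for all algorithms, provided that the noise is Gaussian, $\epsilon$ is below a universal constant and $d\ge C\epsilon^{-7}$. The algorithm is a lazy mirror descent that exchanges scalar sketches of differences, in a coordinate frame that is rebalanced at each step. Its analysis rests on a dimension-free trace inequality for polar convex bodies, which we derive from the estimate behind the solution of Bourgain's slicing problem.

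**Index Terms**—Decentralized optimization; lazy mirror descent; channel noise; communication complexity; log-concave measures.

## I. Introduction

Devices that train a common model over radio links pay for every symbol they send, in bandwidth and in energy. Saha, Rini, Rao and Goldsmith [1] studied this situation for links that are both rate-limited and noisy. Their algorithm, DLMD-DiffEx, exchanges quantized differences of mirror descent states. After $K$ iterations at power $O(K^\tau)$, its stated error is $\tilde O(K^{-(1+\tau)/4})$. Whatever the choice of $\tau$, this amounts to energy $\tilde O(\epsilon^{-4})$ for accuracy $\epsilon$. They asked whether their trade-off between power and convergence is Pareto optimal.

Their formulation raises a second question. Mirror descent is meant for problems posed in an arbitrary norm, whereas power and noise are Euclidean quantities. The analysis in [1] takes the norm to be Euclidean too. What does the mismatch cost when it is not?

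We find the trade-off imposed by the links in high dimension, up to constants that depend only on the number of nodes. It is the same for all norms.

### A. Relevant prior work

Decentralized lazy mirror descent is due to Duchi et al. [2]. A quantized subgradient method is analyzed in [3], and [4] surveys work on constrained links. With exact messages and Euclidean geometry, $O(1/\epsilon)$ rounds suffice on a fixed network [5], [6]. This is optimal among methods that obey a linear-span condition [7].

Counting bits rather than rounds goes back to Tsitsiklis and Luo [8], who proved a lower bound of order $d\log(1/\epsilon)$. Cutting-plane protocols use $\tilde O(d^2)$ bits per node [8], [9]. In $\ell_p$ norms, quantizing each subgradient separately gives $\tilde O(d/\epsilon^2)$ bits [10]. The limits of coding subgradients separately over a Gaussian channel are given in [11].

For a general norm one can pass to John's ellipsoid and run a Euclidean method, which exchanges $O(d^{3/2}/\epsilon)$ numbers. Changes of variables that control only mean widths lose much less, but their loss $MM^*$ is still unbounded in $d$, already for the cube (see [12] for this theory). We know of no earlier bound that is linear in $d$ for all norms, even at constant accuracy.

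### B. Contributions

1. We give an algorithm, Balanced Lazy Mirror Descent (BLMD), whose expected gap is $\epsilon$ after $O(d/\epsilon)$ broadcast bits per node on average. The constant is universal over all norms (Thm. 1).
2. We run it over finite-variance noisy links, with binary signals and no feedback (Thm. 2).
3. We prove a matching converse in each individual norm, for Gaussian noise, small $\epsilon$ and $d\ge C\epsilon^{-7}$ (Thm. 3).
4. We bound, by a universal constant, a joint trace of the covariances of any two log-concave measures supported on polar bodies (Lemma 3).

Several ingredients are borrowed.

- The mirror map is the entropic barrier [13], and the local step is a proximal decomposition step [14].
- Coupling the primal metric to the dual state appears in Sherman's work on $\ell_\infty$ [15]. Our change of frame is the balancing transformation of control theory [16].
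- Shared random projections, with a cost governed by a trace, are used in [17].
- The phases follow iterative localization [18]. Recursive regularization was used in [19] to obtain strong, rather than weak, duality gaps.
- The converse uses a pinning argument as in [20]. It moves a Euclidean instance into other norms through Milman's theorem [21], as [22] does for oracle lower bounds.

### C. Notation

We write $\|\cdot\|$ for the given norm and $\|\cdot\|_*$ for its dual. Their unit balls are $\mathcal B$ and $\mathcal B^\circ$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_{\rm op}$ are the Frobenius, trace and operator norms. The letters $c,C$ denote positive universal constants that may change from line to line.

### D. Organization of the paper

Sec. II gives the model and Sec. III the tools. The algorithm is in Sec. IV and the theorems are in Sec. V. Sec. VI outlines the proofs, which appear in full in the appendices. Secs. VII and VIII discuss limitations and conclude.

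## II. System model

### A. Decentralized optimization setting

A connected graph has $n\ge2$ nodes. All of them know the graph, the norm and a nonempty closed convex set $\mathcal X\subseteq\mathcal B$. Only node $i$ knows $f_i:\mathcal X\to\mathbb R$, which is convex and 1-Lipschitz for $\|\cdot\|$. The task is
$$\min_{x\in\mathcal X}\ f(x)=\frac1n\sum_{i=1}^nf_i(x).$$
Let $x^*$ be a minimizer. For Lipschitz constant $L$ and radius $r$, replace $\epsilon$ by $\epsilon/(Lr)$ throughout.

We extend each $f_i$ to $\mathbb R^d$ by $x\mapsto\min_{x'\in\mathcal X}\{f_i(x')+\|x-x'\|\}$, which is again convex and 1-Lipschitz.

### B. Communication setting

In slot $k=1,\dots,K$, node $j$ sends a real symbol $s_{ij}(k)$ to each neighbor $i$, who receives
$$r_{ij}(k)=s_{ij}(k)+w_{ij}(k).$$
One $d$-dimensional transmission of [1] thus occupies $d$ slots. A link has *rate* $\mathsf R$ if each symbol comes from a prescribed constellation of at most $2^{\mathsf R}$ points. Its *energy* is $\sum_ks_{ij}(k)^2$, and its *power* is its energy divided by $K$.

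### C. Performance evaluation

An algorithm is *$\epsilon$-accurate* if, on every instance, with probability at least $3/4$, each node outputs a point $\hat x\in\mathcal X$ with $f(\hat x)\le f(x^*)+\epsilon$. Its energy is measured in expectation, on the worst instance. Let $\mathsf E^*(\epsilon)$ be the infimum of the total energy over $\epsilon$-accurate algorithms.

## III. Preliminaries

### A. Lazy mirror descent with the entropic barrier

Let $X$ be uniform on $2\mathcal B$, and put
$$\Lambda(z)=\ln\mathbb E\,e^{\langle z,X\rangle},\qquad D(x,z)=\Lambda^*(x)+\Lambda(z)-\langle x,z\rangle\ge0,$$
where $\Lambda^*$ is the convex conjugate. Lazy mirror descent accumulates gradients in $z$ and plays $\nabla\Lambda(z)$.

The gradient and Hessian of $\Lambda$ at $z$ are the mean and covariance of the log-concave density proportional to $e^{\langle z,x\rangle}$ on $2\mathcal B$. The map $\nabla\Lambda$ is a diffeomorphism onto the interior of $2\mathcal B$, with inverse $\nabla\Lambda^*$. Write $|v|_z^2=v^\top\nabla^2\Lambda(z)v$.

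**Lemma 1.** *Let $x\in\mathcal B$ and $p=\nabla\Lambda(z)$. Then:*

*(a) $D(x,0)\le d\ln2$.*

*(b) $D(x,z)\ge\frac18\|x-p\|^2$.*

*(c) If $|v|_z\le\frac12$, then $\langle v,x-p\rangle\le D(x,z)-D(x,z+v)+|v|_z^2$.*

*Proof.* (a) Restrict $X$ to $x+\mathcal B$ and apply Jensen's inequality. This gives $\Lambda(z')\ge\langle z',x\rangle-d\ln2$ for all $z'$.

(b) Every Hessian satisfies $v^\top\nabla^2\Lambda\,v\le4\|v\|_*^2$. Hence
$$D(x,z)=\sup_v\{\langle v,x\rangle-\Lambda(z+v)+\Lambda(z)\}\ge\sup_v\{\langle v,x-p\rangle-2\|v\|_*^2\}.$$

(c) The function $\Lambda$ is self-concordant [13]. With $s=|v|_z\le\frac12$, it follows [23] that
$$\Lambda(z+v)-\Lambda(z)-\langle p,v\rangle\le-s-\ln(1-s)\le s^2.\qquad\blacksquare$$

We define $\Lambda_\circ$ in the same way from $2\mathcal B^\circ$. Lemma 1 holds for it with the two norms exchanged.

### B. A scalar quantizer for vectors

Let $\xi$ be uniform on $\{\pm1\}^d$ and known to all nodes.

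**Lemma 2.** *For $a\in\mathbb R^d$ and $\Delta>0$ there is a randomized rule $\alpha=\mathsf Q_\Delta(a,\xi)\in\Delta\mathbb Z$ with $\mathbb E[\alpha\xi]=a$ and $|\alpha|\le2|a|+\Delta$.*

*Proof.* The compact convex set $\{\mathbb E[\varphi(\xi)\xi]:|\varphi|\le1\}$ has support function $\mathbb E|\langle v,\xi\rangle|$. By Khintchine's inequality this is at least $|v|/2$, so the set contains the Euclidean ball of radius $\frac12$. Thus $a=\mathbb E[\varphi(\xi)\xi]$ for some $\varphi$ with $|\varphi|\le2|a|$. Round $\varphi(\xi)$ without bias to an adjacent multiple of $\Delta$. ∎

### C. Balanced frames

Given positive definite $\Sigma$ and $\Sigma'$, write $\Sigma^{1/2}\Sigma'\Sigma^{1/2}=O\Gamma^2O^\top$. Here $O$ is orthogonal and $\Gamma$ is diagonal, with positive nonincreasing entries. The *balancing matrix* $M=\Gamma^{1/2}O^\top\Sigma^{-1/2}$ satisfies
$$M\Sigma M^\top=M^{-\top}\Sigma'M^{-1}=\Gamma.\tag{1}$$
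Any ambiguity in $O$ is resolved by a fixed rule.

### D. Implementation challenges

A sketch $\alpha\xi$ injects noise in all $d$ directions, and this causes two difficulties.

First, the noise must be tolerable to a primal and a dual mirror descent at once. Their Hessians change during the run, so we rebalance the frame at every step.

Second, the accumulated noise need not be small in $\|\cdot\|$. In $\ell_\infty$, for instance, the largest of $d$ independent Gaussian errors exceeds a typical one by a factor of order $\sqrt{\log d}$. We therefore test the noise only against vectors fixed before it is drawn. This yields closeness in the divergence $D$, which a sequence of ever shorter phases turns into closeness in norm.

## IV. The BLMD algorithm

For each node $i$ there is a public pair of states $(z_i,u_i)$. It determines a proxy $p_i$ for the node's iterate and a price $q_i$ for disagreement. Node $i$ broadcasts one integer per step, describing how its iterate differs from its proxy.

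The other party to each disagreement is a virtual hub, which holds the constraint $\mathcal X$ and a regularizer. The hub has no private data, so every node simulates it. The constant $\kappa$ comes from Lemma 3 below.

> **Algorithm 1: BLMD**
>
> **Input:** $T=2^J\ge\max\{d,2\}$. Set $\eta=1/(32\kappa)$ and $\bar z_0=0$.
>
> **For** $j=0,\dots,J-1$, set
> $$T_j=2^{-j}T,\qquad\theta_j=4^j,\qquad\lambda_j=\frac{32^{j+1}}{\eta T},\qquad\Delta_j=\sqrt{2^{-j}d/T}.$$
> Reset $z_i=\bar z_j$ and $u_i=0$ for all $i$. Repeat steps 1–4 $T_j$ times.
>
> 1. **Balancing step** (all nodes). Put $p_i=\nabla\Lambda(z_i)$ and $q_i=\nabla\Lambda_\circ(u_i)$. Let $M_i$ be the balancing matrix of $\nabla^2\Lambda(z_i)$ and $\nabla^2\Lambda_\circ(u_i)$. Draw a fresh $\xi$.
> 2. **Local step** (node $i$). Compute
> $$x_i=\arg\min_{x\in2\mathcal B}\Big\{f_i(x)+\langle q_i,x\rangle+\tfrac12|\theta_jM_i(x-p_i)|^2\Big\}.$$
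> Put $a_i=\theta_jM_i(x_i-p_i)$ and broadcast $\alpha_i=\mathsf Q_{\Delta_j}(a_i,\xi)$.
> 3. **Hub step** (all nodes). Over $y_0\in\mathcal X$ and $y_1,\dots,y_n\in2\mathcal B$, minimize
> $$n\lambda_jD(y_0,\bar z_j)+\sum_i\Big\{\|y_i-y_0\|-\langle q_i,y_i\rangle+\tfrac12|\theta_jM_i(y_i-p_i)|^2\Big\}.$$
> Put $b_i=\theta_jM_i(y_i-p_i)$ and $\beta_i=\mathsf Q_{\Delta_j}(b_i,\xi)$, rounding with shared coins. Record $\zeta=\nabla\Lambda^*(y_0)$.
> 4. **Mirror step** (all nodes). Update
> $$z_i\leftarrow z_i+\frac\eta{\theta_j}(\alpha_i+\beta_i)M_i^\top\xi,\qquad u_i\leftarrow u_i+\eta(\alpha_i-\beta_i)M_i^{-1}\xi.$$
>
> At the end of the phase, let $\bar z_{j+1}$ be the average of its $T_j$ records $\zeta$.
>
> **Return** a point $\hat x\in\mathcal X$ nearest to $\nabla\Lambda(\bar z_J)$ in $\|\cdot\|$, chosen by a fixed rule.

The integer $\alpha_i/\Delta_j$ is sent as a sign followed by a unary string. This takes $|\alpha_i|/\Delta_j+2$ bits.

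## V. Convergence analysis

### A. Assumptions

**Assumption 1.** The nodes share a random string that is independent of the instance. Local computation, including access to one's own $f_i$, is not charged.

**Assumption 2.** On each link the noise samples have mean zero, have variance at most $\sigma^2$, and are uncorrelated over time.

Assumption 1 is in force throughout. It differs from [1], where a node evaluates one subgradient per iteration. Its purpose is to isolate the cost of the links.

### B. Main results

**Lemma 3 [Trace inequality].** *There is a universal $\kappa\ge1$ with the following property. For every norm on $\mathbb R^d$, if $\Sigma$ and $\Sigma'$ are the covariances of log-concave densities supported in $2\mathcal B$ and $2\mathcal B^\circ$, then*
$$\operatorname{tr}\Gamma=\operatorname{tr}\big[(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big]\le\kappa.$$

**Theorem 1 [Upper bound in every norm].** *For every norm and every instance, BLMD over noiseless links returns the same $\hat x$ at all nodes, and*
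$$\mathbb Ef(\hat x)-f(x^*)\le Cd/T.$$
*The expected number of bits broadcast by all nodes together is at most $CnT$.*

**Theorem 2 [Noisy links].** *Let Assumption 2 hold, and let $\epsilon\in(0,1]$ and $\mathsf P>0$. For every norm there is an $\epsilon$-accurate algorithm that uses a spanning tree, the constellation $\{\pm\sqrt{\mathsf P}\}$, no feedback, and*
$$K\le Cn^2\Big(1+\frac{n\sigma^2}{\mathsf P}\Big)\frac d\epsilon\quad\text{slots}.$$

**Theorem 3 [Lower bound in every norm].** *Let $\mathcal X=\mathcal B$ be the unit ball of any norm, with $\epsilon\le c$ and $d\ge C\epsilon^{-7}$. Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Fix a cut with at least $n/3$ nodes on each side. Every $\epsilon$-accurate algorithm, even one with perfect feedback, satisfies the following.*

*(a) On some instance, the expected energy sent across the cut is at least $c\sigma^2d/\epsilon$.*

*(b) If the links have rate $\mathsf R$, at least $cd/(\mathsf R\epsilon)$ symbols cross the cut. This holds also for $\sigma=0$.*

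### C. System design implications

Under the hypotheses of Thm. 3 with $\sigma>0$, taking $\mathsf P=n\sigma^2$ in Thm. 2 gives
$$c\,\frac{\sigma^2d}\epsilon\ \le\ \mathsf E^*(\epsilon)\ \le\ Cn^4\,\frac{\sigma^2d}\epsilon .$$
In the same range, fix $n$ and a rate $\mathsf R\ge1$. The least number of slots needed at power $\mathsf P$ is then
$$K^*=\Theta\Big(\Big(1+\frac{\sigma^2}{\mathsf P}\Big)\frac d\epsilon\Big).$$
This is the Pareto frontier between power, time and accuracy. Below the noise level, only the product $K\mathsf P$ matters. Above it, further power gains at most a constant factor.

No feature of the norm enters these bounds. Oracle complexity behaves differently: at constant accuracy it is bounded on the Euclidean ball and grows linearly in $d$ on the cube [24].

## VI. Proofs sketch

*Lemma 3.* In the balanced frame, the two measures have the same covariance $\Gamma$. We couple normalized sums of a constant number of samples from each, so that their expected inner product is at least $\frac12\operatorname{tr}\Gamma$. Polarity bounds this inner product by a constant.

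*Theorem 1.* The optimality conditions of the local and hub steps produce two regret terms and a negative term $-|a_i|^2-|b_i|^2$. By Lemma 3, the negative term absorbs the variance of a one-number sketch at a constant step size. What remains of it bounds the message lengths. Each phase moves $\bar z_j$ toward the exact minimizer of a regularized problem. The regularization grows geometrically, while both the length and the added error of a phase halve.

*Theorem 2* follows by interactive coding.

*Theorem 3.* The two sides of the cut hold random rotations $U$ and $V$. An accurate solution reveals a vector that $UV$ almost fixes. We follow the trace of a resolvent built from the conditional means of $U$ and $V$. It is nearly a martingale, yet an almost fixed vector contributes order $1/\epsilon$ to it. Offsetting this contribution takes order $d/\epsilon$ nats.

## VII. Additional remarks

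**Range of the converse.** Some restriction on $d$ is necessary, because cutting planes are cheaper when $\epsilon$ is well below $1/d$. We make no claim that the exponent 7 is sharp. The upper bounds hold in all dimensions.

**Computation.** BLMD uses exact moments of log-concave measures and exact minimizations, and $\kappa$ is large. The results concern fundamental limits, and we claim no bound on running time or oracle calls.

**Network size.** The powers of $n$ in Thm. 2 come from naive flooding and from using only the variance of the noise. The optimal dependence on the graph is not determined here.

## VIII. Conclusions

On a fixed network with shared randomness and free local computation, Lipschitz convex optimization needs at most order $d/\epsilon$ bits and order $\sigma^2d/\epsilon$ energy, in every norm. For Gaussian noise, small $\epsilon$ and $d\ge C\epsilon^{-7}$, no norm allows less. In this regime the geometry of the problem affects its communication cost only by a constant factor.

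## References

[1] R. Saha, S. Rini, M. Rao, A. Goldsmith, "Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences," arXiv:2010.11292.

[2] J. Duchi, A. Agarwal, M. Wainwright, "Dual averaging for distributed optimization," *IEEE Trans. Autom. Control*, 2012.

[3] T. Doan, S. Maguluri, J. Romberg, "Fast convergence rates of distributed subgradient methods with adaptive quantization," arXiv:1810.13245.

[4] Z. Chen, N. Michelusi, T. Charalambous, K. Huang, "Distributed consensus, optimization, and learning under communication constraints," arXiv:2611.06524.

[5] G. Lan, S. Lee, Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," arXiv:1701.03961.

[6] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

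[7] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[8] J. Tsitsiklis, Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[9] M. Ghadiri et al., "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[10] P. Mayekar, H. Tyagi, "Limits on gradient compression for stochastic optimization," arXiv:2001.09032.

[11] S. Jha, P. Mayekar, H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[12] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge, 1989.

[13] S. Bubeck, R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," *COLT*, 2015.

[14] G. Chen, M. Teboulle, "A proximal-based decomposition method for convex minimization problems," *Math. Program.*, 1994.

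[15] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *STOC*, 2017.

[16] B. Moore, "Principal component analysis in linear systems," *IEEE Trans. Autom. Control*, 1981.

[17] P. Yue et al., "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," preprint, 2023.

[18] V. Feldman, T. Koren, K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," *STOC*, 2020.

[19] R. Bassily, C. Guzmán, M. Menart, "Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap," *COLT*, 2023.

[20] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

[21] V. Milman, "Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space," *Proc. AMS*, 1985.

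[22] "Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body," arXiv:2612.49284.

[23] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004, Sec. 4.1.

[24] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[25] Q. Guan, "A note on Bourgain's slicing problem," arXiv:2412.09075.

[26] B. Klartag, J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 2025.

[27] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[28] R. Eldan, D. Mikulincer, A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, 2020.

[29] S. Rajagopalan, L. Schulman, "A coding theorem for distributed computation," *STOC*, 1994.

[30] W. Hoza, L. Schulman, "The adversarial noise threshold for distributed protocols," arXiv:1412.8097.

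[31] E. Meckes, M. Meckes, "Spectral measures of powers of random matrices," *Electron. Commun. Probab.*, 2013.

## Appendix A: Proof of Lemma 3

A random vector is *isotropic* if it has mean zero and identity covariance. We use three known results.

- **Stochastic localization and Guan's bound** [25], [26]. Let $X\in\mathbb R^k$ be isotropic, log-concave and bounded. Let $A_t=\operatorname{Cov}(X\mid tX+B_t)$, where $B$ is an independent Brownian motion. Then $0\prec A_t\preceq t^{-1}I$, and $X=\int_0^\infty A_t\,dW_t$ for a Brownian motion $W$. Moreover $\mathbb E\operatorname{tr}A_t^2\le Ck$ for all $t>0$.
- **Talagrand's inequality** [27]. Under the monotone coupling of a law $\nu$ on $\mathbb R$ with $\mathcal N(0,1)$, the mean squared distance is at most $2\,\mathrm{KL}(\nu\|\mathcal N(0,1))$.
- **The Powers–Størmer inequality.** For $P,Q\succeq0$, $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_1$.

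*Step 1: a central limit bound.* We use the embedding method of [28]. Let $S=N^{-1/2}\sum_{l=1}^NX^{(l)}$, for independent copies of $X\in\mathbb R^k$ as above. Put $P_t=N^{-1}\sum_l(A_t^{(l)})^2$ and $Q_t=\mathbb EP_t$.

By Lévy's characterization, $S=\int P_t^{1/2}d\tilde W_t$ for a Brownian motion $\tilde W$. The vector $G=\int Q_t^{1/2}d\tilde W_t$ is standard Gaussian, because $\int Q_t\,dt=I$. Guan's bound gives $\mathbb E\|P_t-Q_t\|_1\le Ck$. Independence and $A_t\preceq t^{-1}I$ give
$$\mathbb E\|P_t-Q_t\|_1\le\big(k\,\mathbb E\|P_t-Q_t\|_F^2\big)^{1/2}\le\frac k{t^2\sqrt N}.$$
Use the first bound for $t\le N^{-1/4}$ and the second afterwards. By the Itô isometry and Powers–Størmer,
$$\mathbb E|S-G|^2\le\int_0^\infty\mathbb E\|P_t-Q_t\|_1\,dt\le CkN^{-1/4}.$$

Let $Z=(S+\delta G')/\sqrt{1+\delta^2}$, where $\delta=N^{-1/16}$ and $G'$ is an independent standard Gaussian. Joint convexity of relative entropy gives
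$$\mathrm{KL}(Z\|\mathcal N(0,I_k))\le\frac{\mathbb E|S-G|^2}{2\delta^2}\le CkN^{-1/8}.\tag{2}$$

*Step 2: one coupling for all leading blocks.* Now take $X\in\mathbb R^d$ and form $S$ and $Z$. The first $k$ coordinates of $X$ are isotropic and log-concave. So (2) holds for $(Z_1,\dots,Z_k)$, for every $k\le d$.

Define a new vector $G$ as follows. Its coordinate $G_i$ is the image of $Z_i$ under the monotone map from the conditional law of $Z_i$, given $Z_1,\dots,Z_{i-1}$, to $\mathcal N(0,1)$. Then $G$ is standard Gaussian. Talagrand's inequality, the chain rule and (2) give
$$\sum_{i\le k}\mathbb E(Z_i-G_i)^2\le CkN^{-1/8}.$$
Also $\mathbb E(Z_i-S_i)^2\le\delta^2$. Fixing $N$ to be a large universal constant, we obtain
$$\sum_{i\le k}\mathbb E(S_i-G_i)^2\le k/4\qquad\text{for all }k\le d.\tag{3}$$

*Step 3: polarity.* Let $Y\in2\mathcal B$ and $Y'\in2\mathcal B^\circ$ have the two given densities. By (1), the vectors
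$$X=\Gamma^{-1/2}M(Y-\mathbb EY),\qquad X'=\Gamma^{-1/2}M^{-\top}(Y'-\mathbb EY')$$
are isotropic. Any points $x,x'$ of their supports satisfy $\langle x,\Gamma x'\rangle\le16$. The supports are convex, so the normalized sums satisfy $\langle S,\Gamma S'\rangle\le16N$ under every coupling.

Couple $S$ and $S'$ to the same $G$ as in (3). Then $\sum_{i\le k}\mathbb E(S_i-S_i')^2\le k$, that is, $\sum_{i\le k}\mathbb ES_iS_i'\ge k/2$ for all $k$. The entries of $\Gamma$ are nonincreasing, so summation by parts gives $\mathbb E\langle S,\Gamma S'\rangle\ge\frac12\operatorname{tr}\Gamma$. Hence $\kappa=32N$ works. ∎

## Appendix B: Proof of Theorem 1

Fix an instance. All iterates take finitely many values, so all expectations exist. For the analysis only, define
$$x_0^\star=x^*,\qquad x_{j+1}^\star=\arg\min_{x\in\mathcal X}\{f(x)+\lambda_jD(x,\bar z_j)\}.$$

### A. One step

Fix a phase $j$ and drop that index from the parameters. Write $x^\star=x^\star_{j+1}$ and $z^\star=\nabla\Lambda^*(x^\star)$. By optimality there are $v_i\in\partial f_i(x^\star)\subseteq\mathcal B^\circ$ with
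$$\Big\langle\sum_iv_i+n\lambda(z^\star-\bar z_j),\ y-x^\star\Big\rangle\ge0\qquad\text{for all }y\in\mathcal X.\tag{4}$$
Both $x^\star$ and the $v_i$ are determined before the phase starts.

The optimality condition of the local step gives some $v_i'\in\partial f_i(x_i)$ with
$$\langle v_i'+q_i+\theta M_i^\top a_i,\ x-x_i\rangle\ge0\qquad\text{for all }x\in2\mathcal B.$$
Taking $x=p_i$ gives $|a_i|^2\le3\|p_i-x_i\|\le12$. The same argument for $y_i$, with $y_0$ held fixed, gives $|b_i|^2\le12$. Since $\Delta\le1$, Lemma 2 yields
$$|\alpha_i|,\ |\beta_i|\le8.\tag{5}$$
Taking $x=x^\star$ and using monotonicity of $\partial f_i$ gives
$$0\le\langle v_i+q_i+\theta M_i^\top a_i,\ x^\star-x_i\rangle.\tag{6}$$

Next, test the optimality of the hub step against $(x^\star,\dots,x^\star)$:
$$0\le n\lambda\langle\zeta-\bar z_j,x^\star-y_0\rangle+\sum_i\Big\{\langle-q_i+\theta M_i^\top b_i,\ x^\star-y_i\rangle-\|y_i-y_0\|\Big\}.$$
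Add (4) with $y=y_0$, and use $\langle v_i,y_0-y_i\rangle\le\|y_i-y_0\|$. This gives
$$n\lambda\langle\zeta-z^\star,y_0-x^\star\rangle\le\sum_i\langle-v_i-q_i+\theta M_i^\top b_i,\ x^\star-y_i\rangle.\tag{7}$$

The convex function $D(x^\star,\cdot)$ vanishes at $z^\star$ and has gradient $y_0-x^\star$ at $\zeta$. So the left side of (7) is at least $n\lambda D(x^\star,\zeta)$. Put
$$g_i=\theta M_i^\top(a_i+b_i),\qquad h_i=x_i-y_i=\theta^{-1}M_i^{-1}(a_i-b_i).$$
Adding (6) for all $i$ to (7), we obtain
$$n\lambda D(x^\star,\zeta)\le\sum_i\Big\{\langle g_i,x^\star-p_i\rangle+\langle h_i,-v_i-q_i\rangle-|a_i|^2-|b_i|^2\Big\}.\tag{8}$$

### B. One phase

By Lemma 2, the increments of $z_i$ and $u_i$ have conditional means $(\eta/\theta^2)g_i$ and $\eta\theta h_i$.

Since $\xi$ is a sign vector, $\xi^\top\Gamma\xi=\operatorname{tr}\Gamma$, which is at most $\kappa$ by Lemma 3. By (1), the squared local norms of the two increments are therefore at most
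$$\kappa\eta^2\theta^{-2}(\alpha_i+\beta_i)^2\qquad\text{and}\qquad\kappa\eta^2(\alpha_i-\beta_i)^2.$$
By (5) and the choice of $\eta$, both are at most $\frac14$.

Apply Lemma 1(c) to $z_i$ with the point $x^\star$, and to $u_i$ with the point $-v_i$. Sum over the steps $t$ of the phase and take expectations. With Lemma 1(a) for $u_i$, this gives
$$\mathbb E\sum_t\langle g_i,x^\star-p_i\rangle\le\frac{\theta^2}\eta\,\mathbb ED(x^\star,\bar z_j)+\kappa\eta\,\mathbb E\sum_t(\alpha_i+\beta_i)^2,$$
$$\mathbb E\sum_t\langle h_i,-v_i-q_i\rangle\le\frac{d\ln2}{\eta\theta}+\frac{\kappa\eta}\theta\,\mathbb E\sum_t(\alpha_i-\beta_i)^2.$$
We have $\alpha_i^2\le8|a_i|^2+2\Delta^2$, and likewise for $\beta_i$. So at each step the two variance terms total at most
$$2\kappa\eta(\alpha_i^2+\beta_i^2)\le\tfrac12(|a_i|^2+|b_i|^2)+\tfrac14\Delta^2.$$

Let $\omega_j$ be the average of $\mathbb E(|a_i|^2+|b_i|^2)$ over nodes and steps of phase $j$. Average (8) over the phase, using convexity of $D(x^\star,\cdot)$ and $T_j\Delta_j^2=d/\theta_j$:
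$$\lambda_j\,\mathbb ED(x^\star_{j+1},\bar z_{j+1})+\frac{\omega_j}2\le\frac{\theta_j^2}{\eta T_j}\,\mathbb ED(x^\star_{j+1},\bar z_j)+\frac d{\eta\theta_jT_j}.$$
The parameters satisfy $\theta_j^2/(\eta T_j)=\lambda_j/32$ and $\lambda_{j+1}=32\lambda_j$. Multiplying by 32 gives
$$\lambda_{j+1}\mathbb ED(x^\star_{j+1},\bar z_{j+1})+16\omega_j\le\lambda_j\mathbb ED(x^\star_{j+1},\bar z_j)+\frac{32d}{\eta T}\,2^{-j}.\tag{9}$$

### C. All phases

Let $H_j=\mathbb E[f(x_j^\star)-f(x^*)+\lambda_jD(x_j^\star,\bar z_j)]\ge0$. By the definition of $x^\star_{j+1}$,
$$f(x^\star_{j+1})+\lambda_jD(x^\star_{j+1},\bar z_j)\le f(x_j^\star)+\lambda_jD(x_j^\star,\bar z_j).$$
So (9) gives $H_{j+1}+16\omega_j\le H_j+32d\,2^{-j}/(\eta T)$. Lemma 1(a) gives $H_0\le32d/(\eta T)$. Therefore
$$H_J+16\sum_j\omega_j\le\frac{96d}{\eta T}.\tag{10}$$

*Accuracy.* Since $\lambda_J=32T^4/\eta$, (10) gives $\mathbb ED(x_J^\star,\bar z_J)\le3d/T^5$. By the choice of $\hat x$ and Lemma 1(b),
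$$\mathbb E\|\hat x-x_J^\star\|\le2\,\mathbb E\|\nabla\Lambda(\bar z_J)-x_J^\star\|\le2\sqrt{24d/T^5}\le10d/T.$$
Hence $\mathbb Ef(\hat x)-f(x^*)\le H_J+10d/T\le Cd/T$.

*Bits.* A message in phase $j$ has at most $2|a_i|/\Delta_j+3$ bits. By (10), $\omega_j\le6d/(\eta T)$. The expected total is thus at most
$$\sum_jnT_j\Big(3+\frac{2\sqrt{\omega_j}}{\Delta_j}\Big)\le nT\sum_j2^{-j}\big(3+2\sqrt{6/\eta}\;2^{j/2}\big)\le CnT.\qquad\blacksquare$$

## Appendix C: Proof of Theorem 2

We use the Rajagopalan–Schulman compiler [29] in the form of [30, Prop. 1]. Consider a deterministic $N$-round protocol that sends one bit per round on each of $m$ directed links. It can be simulated in $O(N)$ rounds, correctly whenever at most a fraction $c/m$ of all transmitted bits are flipped.

Choose $T=\Theta(d/\epsilon)$ so that the expected gap in Thm. 1 is at most $\epsilon/12$. Abort BLMD if it exceeds 12 times the bound on its expected number of bits. By Markov's inequality, it returns an $\epsilon$-minimizer with probability at least $5/6$.

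Flood each bit over a spanning tree in $n$ rounds. The messages are prefix-free, so all nodes know who speaks next. For each fixed choice of the random strings, this is a deterministic protocol of $O(n^2T)$ rounds on $m<2n$ links. Compile it.

Send each compiled bit as $r$ repetitions of $\pm\sqrt{\mathsf P}$, and decode by the sign of the received sum. By Chebyshev's inequality, the noise averaged over such a group reaches $\sqrt{\mathsf P}$ in absolute value with probability at most $\sigma^2/(r\mathsf P)$. Take $r=1+\lfloor Cn\sigma^2/\mathsf P\rfloor$. The expected fraction of flipped bits is then at most $c/(12m)$, so the simulation fails with probability at most $1/12$. ∎

## Appendix D: Proof of Theorem 3

### A. A two-party problem

Let $m$ be even. Let $U,V$ be independent Haar unitary matrices on $\mathbb C^{m/2}$, viewed as orthogonal matrices on $\mathbb R^m$. Both have mean zero. By [31], any function $F$ that is 1-Lipschitz for $\|\cdot\|_F$ satisfies
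$$\mathbb E\,e^{s(F(U)-\mathbb EF(U))}\le e^{Cs^2/m}\qquad\text{for all real }s.\tag{11}$$

Alice holds $U$ and Bob holds $V$. A *dialogue* is a fixed finite sequence of public messages. Each is produced by one party from its own matrix, its private randomness, the shared randomness and the earlier messages. Given the transcript, $U$ and $V$ remain independent. A message from one party does not change the conditional law of the other's matrix.

A message $s+\mathcal N(0,\sigma^2)$ may be assigned the *cost* $\mathbb Es^2/(2\sigma^2)$. A letter from an $N$-letter alphabet, with or without added noise, may be assigned the cost $\ln N$. In either case, the cost bounds the mutual information of the message with $(U,V)$, conditionally on anything generated before it.

**Lemma 4.** *Let $\ell\ge600$ and $m\ge C\ell^7$. Suppose that a dialogue names a unit vector $x$ and a vector $y$. Suppose also that on an event determined by the transcript, of probability at least $\frac12$,*
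$$|Uy-x|\le7/\ell\qquad\text{and}\qquad|Vx-y|\le7/\ell.$$
*Then the total cost $\mathsf I$ is at least $cm\ell$.*

*Proof.* Let $A$ and $B$ be the conditional means of $U$ and $V$ given the messages so far. They are martingales that start at zero and have operator norm at most one. Put $\delta=1/(6\ell^7)$.

*Step 1: making conditional covariances small.* After each of Alice's messages, insert further messages as follows. Suppose that the conditional covariance of $U$, as a vector in $\mathbb R^{m^2}$, has top eigenvalue $v>\delta$, with unit eigenvector $Q$. Then Alice announces $\langle Q,U\rangle+\mathcal N(0,v)$. She repeats this until no such eigenvalue remains. Bob does the same after each of his messages. The original dialogue ignores these insertions, but $A$ and $B$ are conditioned on them.

An insertion reveals at most $\frac12\ln2<\frac12$ nats. Comparison with the best linear estimator shows that it raises $\|A\|_F^2+\|B\|_F^2$ by at least $v/2>\delta/2$ in conditional expectation. This sum is bounded, so the expected number $\nu$ of insertions is finite. If $\mu$ is the expected final value of the sum, then $\delta\nu/2\le\mu$.

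Apply the variational formula for relative entropy and (11) to the linear function $\langle A,\cdot\rangle$. It shows that $\|A\|_F^2$ is at most $C/m$ times the relative entropy of the conditional law of $U$ from Haar measure. The same holds for $B$. By the chain rule,
$$\mu\le\frac Cm\Big(\mathsf I+\frac\nu2\Big)\le\frac{C\mathsf I}m+\frac{C\mu}{m\delta}.$$
For $m\ge2C/\delta$ this gives $\mathsf I\ge cm\mu$. It remains to prove $\mu\ge c\ell$.

Call an original message together with its insertions a *turn*. Let $A_t,B_t$ be the means after turn $t$. Only one of them changes in a turn. Both conditional covariances have operator norm at most $\delta$ after every turn, and also initially, by (11).

Put $R_t=\|A_t\|_F^2+\|B_t\|_F^2$. Let $\tau$ be the first turn with $R_t>\ell$, or the last turn if there is none. Writing $dA_t=A_t-A_{t-1}$ and $dB_t=B_t-B_{t-1}$, we have
$$\Pr\big(\max_tR_t>\ell\big)\le\frac\mu\ell,\qquad\mathbb E\sum_{t\le\tau}\big(\|dA_t\|_F^2+\|dB_t\|_F^2\big)=\mathbb ER_\tau\le\mu.\tag{12}$$

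*Step 2: increments are nearly orthogonal to the other party's mean.* We claim that
$$\mathbb E\sum_{t\le\tau}\Big(\|B_{t-1}\,dA_t\,B_{t-1}\|_F^2+\|A_{t-1}\,dB_t\,A_{t-1}\|_F^2\Big)\le6\delta\ell\mu.\tag{13}$$
For $t\le\tau$, let $\Psi_t$ be the conditional expectation of $\|B_t(U-A_t)B_t\|_F^2$ if $R_t\le\ell$, and zero otherwise. Then $\Psi_0=0$ and $\Psi_\tau\ge0$.

In a turn of Alice, the law of total variance shows that $\Psi$ decreases in conditional expectation by at least the conditional expectation of $\|B_{t-1}\,dA_t\,B_{t-1}\|_F^2$.

In a turn of Bob, write $B=B_{t-1}$ and $H=dB_t$. Let $Z$ have the conditional law of $U-A_{t-1}$, which the turn does not change. In $L^2$ of this law, the covariance bound gives
$$\|PZQ\|_{L^2}\le\sqrt\delta\,\|P\|_F\|Q\|_F\qquad\text{for fixed matrices }P,Q.$$
Put $Z_0=BZB$, $Z_1=HZB+BZH$ and $Z_2=HZH$.

If $R_t\le\ell$, then $\Psi_t=\|Z_0+Z_1+Z_2\|_{L^2}^2$. Here $Z_1+Z_2=HZB_t+BZH$ has squared norm at most $4\delta\ell\|H\|_F^2$, and $|\langle Z_0,Z_2\rangle|\le\delta\ell\|H\|_F^2$. Hence
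$$\Psi_t\le\Psi_{t-1}+2\langle Z_0,Z_1\rangle_{L^2}+6\delta\ell\|H\|_F^2.$$
If $R_t>\ell$, the same bound follows from $\Psi_t=0\le\|Z_0+Z_1\|_{L^2}^2$.

The middle term is linear in $H$, so it has conditional mean zero. Summing over turns bounds the first part of (13) by $6\delta\ell\,\mathbb E\sum_{t\le\tau}\|dB_t\|_F^2$. Exchanging the parties and using (12) proves (13).

*Step 3: a near-martingale.* Let $\rho=1-1/\ell$ and
$$\Phi(A,B)=\operatorname{tr}\big[(I-\rho AB)^{-1}-I\big]=\Phi(B,A).$$
Suppose that $A$ changes to $A+H$. Let $G$, $G'$ and $\tilde G$ be the inverses of $I-\rho AB$, $I-\rho(A+H)B$ and $I-\rho BA$. Each has operator norm at most $\ell$, and $BG=\tilde GB$. The resolvent identity gives
$$\Phi(A+H,B)-\Phi(A,B)=\rho\operatorname{tr}(GHBG)+\rho^2\operatorname{tr}(GH\tilde G\,BHB\,G').$$
The first term is linear in $H$. The second is at most $\ell^3\|H\|_F\|BHB\|_F$ in absolute value. Changes of $B$ are symmetric. By Cauchy–Schwarz, (12) and (13),
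$$\mathbb E\,\Phi(A_\tau,B_\tau)\le\ell^3\sqrt\mu\,\sqrt{6\delta\ell\mu}=\mu.\tag{14}$$

*Step 4: a lower bound on $\Phi$.* Let $N=\rho A_\tau B_\tau$, so that $\|N\|_1\le R_\tau/2$. Obtain $N'$ from $N$ by deleting the singular values above $\frac14$. There are at most $4\|N\|_1$ of them.

Let $Y$ be the symmetric part of $(I-N)^{-1}-(I-N')^{-1}$. Its rank is at most $8\|N\|_1$. For $v=(I-N)u$ we have
$$\langle v,u\rangle-\tfrac12|v|^2=\tfrac12(|u|^2-|Nu|^2)\ge0.$$
So the symmetric part of $(I-N)^{-1}$ is at least $\frac12I$. Also $\|(I-N')^{-1}\|_{\rm op}\le\frac43$. Thus $Y\succeq-\frac56I$. Finally, $|\operatorname{tr}[(I-N')^{-1}-I]|\le\frac43\|N\|_1$. Together these give
$$\Phi(A_\tau,B_\tau)\ge\max\{\lambda_{\max}(Y),0\}-8\|N\|_1\ge\max\{\lambda_{\max}(Y),0\}-4R_\tau.\tag{15}$$

With probability at least $\frac12-\mu/\ell$, the event of the lemma occurs and $\tau$ is the last turn. In that case Jensen's inequality gives $|A_\tau y-x|\le7/\ell$ and $|B_\tau x-y|\le7/\ell$. So $v=(I-N)x$ satisfies
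$$|v|\le15/\ell,\qquad\langle v,(I-N)^{-1}v\rangle=\langle v,x\rangle\ge1/\ell.$$
Hence $\lambda_{\max}(Y)\ge\ell/225-\frac43\ge\ell/450$. Combining (12), (14) and (15),
$$\mu\ge\Big(\frac12-\frac\mu\ell\Big)\frac\ell{450}-4\mu.$$
Therefore $\mu\ge\ell/5000$. ∎

### B. A Euclidean instance

Let $\ell\ge600$ be an integer and $m\ge C\ell^7$. Fix a unit vector $e\in\mathbb R^m$. On $\mathbb R^{2m}$ define
$$F_1(x,y)=|Uy-x|-\ell^{-1/2}\langle e,x\rangle,\qquad F_2(x,y)=|Vx-y|.$$
Both are convex, positively homogeneous and 3-Lipschitz. Put $F=F_1+F_2$ and $r(x,y)=|Uy-x|+|Vx-y|$.

**Lemma 5.** *With probability at least $\frac34$, both of the following hold.*

*(a) The minimum of $F$ on the Euclidean unit ball is at most $-1/(48\ell)$.*

*(b) If $F(x,y)<0$, then $r(x,y)<5|x|/\ell$.*

*Proof.* The matrix $W=UV$ is Haar distributed. For $j\ne0$, the function $\langle e,W^je\rangle$ is $|j|$-Lipschitz in $W$. It has mean zero, by invariance under multiplication by a complex phase.

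By (11), the Gram matrix of $\{W^je:|j|\le48\ell\}$ has expected squared Frobenius distance at most $C\ell^4/m$ from the identity. With probability at least $\frac34$, this distance is at most $(192\ell)^{-1/2}$. On that event, any real coefficients $(c_j)_{|j|\le48\ell}$ satisfy
$$\Big|\sum_jc_jW^je\Big|^2\le\frac32\sum_jc_j^2,\qquad\Big\langle e,\sum_jc_jW^je\Big\rangle\ge c_0-\Big(\frac{\sum_jc_j^2}{192\ell}\Big)^{1/2}.$$

(a) Take $c_j=1-|j|/(48\ell)$, $x=\sum_jc_jW^je$ and $y=Vx$. Then $\sum_jc_j^2\le48\ell$, so $\langle e,x\rangle\ge\frac12$ and $|(x,y)|\le12\sqrt\ell$. Also
$$r(x,y)^2=|(I-W)x|^2\le\frac32\cdot\frac2{48\ell}=\frac1{16\ell}.$$
Thus $F(x,y)\le-1/(4\sqrt\ell)$. Divide $(x,y)$ by $12\sqrt\ell$.

(b) We have $e=u+(I-W)v$, where
$$u=\frac1\ell\sum_{j=0}^{\ell-1}W^je,\qquad v=\sum_{j=0}^{\ell-1}\Big(1-\frac{j+1}\ell\Big)W^je.$$
Here $|u|^2\le3/(2\ell)$ and $|v|^2\le\ell/2$. Since $|(I-W)^\top x|=|(I-W)x|\le r(x,y)$,
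$$\ell^{-1/2}\langle e,x\rangle\le\sqrt{3/2}\,\frac{|x|}\ell+\frac{r(x,y)}{\sqrt2}.$$
If $F(x,y)<0$, the left side exceeds $r(x,y)$, and (b) follows. ∎

### C. Transfer to the given norm

Milman's quotient-of-subspace theorem [21], [12] gives a subspace $E\subseteq\mathbb R^d$ and a linear map $\pi:E\to\mathbb R^{d'}$ with $d'\ge d/2$ and the following property. The set $\pi(\mathcal B\cap E)$ contains the Euclidean unit ball and lies in the ball of universal radius $C_0$. After a further orthogonal projection we may assume that $d'=2m$, with $m$ even and $m\ge d/5$.

Let $\ell=\lfloor1/(1000C_0\epsilon)\rfloor$. The hypotheses of Thm. 3 ensure that Lemmas 4 and 5 apply. For $k=1,2$, define
$$\phi_k(w)=\min_{u\in E}\{F_k(\pi u)+6C_0\|w-u\|\},\qquad w\in\mathbb R^d.$$
Since $F_k\circ\pi$ is $3C_0$-Lipschitz on $E$, the minimum is attained. The function $\phi_k$ is convex, $6C_0$-Lipschitz, and equal to $F_k\circ\pi$ on $E$. If $u_1$ attains the minimum for $\phi_1(w)$, the triangle inequality gives
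$$F(\pi u_1)\le\phi_1(w)+\phi_2(w).\tag{16}$$

Let the smaller side of the cut have $s\ge n/3$ nodes. Give each of them the function $\phi_1/(6C_0)$. Give $\phi_2/(6C_0)$ to $s$ nodes on the other side, and zero to the remaining nodes.

Let Alice simulate the first side and Bob the second, making public all signals received across the cut. This is a dialogue, whether or not the algorithm uses feedback.

On the event of Lemma 5,
$$\min_{\mathcal B}f\le-\frac1{864C_0\ell}<-\epsilon.$$
With probability at least $\frac12$, that event occurs and the algorithm succeeds. One of Alice's nodes then holds a point $w$ with $f(w)<0$. She computes $(x,y)=\pi u_1$, which requires only $U$. By (16) and Lemma 5(b), $x\neq0$. After scaling so that $|x|=1$, we have $r(x,y)<5/\ell$ and $|y|\le2$.

Alice names the nearest points to $x$ and $y$ in fixed $(1/\ell)$-nets of the unit sphere and of the ball of radius 2. If the scaling is impossible, she names arbitrary net points. Each party then announces whether its own residual at the named points is at most $7/\ell$. Both say yes with probability at least $\frac12$. These extra messages cost at most $2m\ln(5\ell)+2$.

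By Lemma 4, the messages of the algorithm cost at least
$$cm\ell-2m\ln(5\ell)-2,$$
which is at least $cd/\epsilon$ once $\epsilon$ is below a universal constant. Assigning each symbol its energy cost proves (a), on average over instances and hence for some instance. Assigning it the cost $\mathsf R\ln2$ proves (b). ∎
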